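\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Data compression determines the key length for entropically secure encryption of correlated messages with small leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single message with a known distribution can be encrypted with a key of $2\log(1/\epsilon)+O(1)$ bits so that an unbounded adversary gains at most $\epsilon$ in guessing any function of it. We study $m$ correlated messages of total length $N$, with a known joint distribution, which are encrypted separately and decrypted jointly with error probability at most $\epsilon$. For every distribution and every way of sharing key bits among the senders, we give a condition for the existence of such a cipher. It is necessary and sufficient up to $O(\log(1/\epsilon))$ key bits per sender and a factor $O(mN)$ in $\epsilon$. With the same precision, the length of a common key equals the pointwise redundancy of the best Slepian--Wolf code. Consider $n$ letters of a fixed memoryless source which does not split into independent groups, and negligible $\epsilon$ with $\log(1/\epsilon)=o(n)$. Then the optimal key length is either $O(\log(1/\epsilon))$ or $(2\sigma+o(1))\sqrt{2n\ln(1/\epsilon)}$, according to whether an explicit constant $\sigma$ vanishes. Small leakage is essential. For two binary messages that differ by symmetric noise and for fixed small $\epsilon$, every code has redundancy $\Omega(\sqrt n)$, but we build a cipher with a key of $O(n^{1/4})$ bits.
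\end{abstract}

\textbf{keywords:} information theory, cryptography, entropic security, correlated sources, key length, data compression, randomization, Slepian--Wolf code.

\section{Introduction}
Shannon proved that perfect secrecy requires a key whose entropy is at least that of the message \cite{sh}. Russell and Wang \cite{rw} found a relaxation which permits short keys and still places no bound on the computing power of the adversary: the ciphertext must be almost useless for guessing any function of the message. This notion, called entropic security, was developed by Dodis and Smith \cite{ds} and related to maximal correlation by Li and El Gamal \cite{leg}. In these ciphers the key pays for the gap between the length of the message and its min-entropy.

When the distribution is known, this gap can be removed. Ryabko \cite{ry} compresses the message, pads the codeword with random bits and then encrypts it, so that the key length depends on the leakage alone. Li, Tang and Zhang \cite{ltz} obtained short keys for known distributions through honey encryption and also studied key reuse. For unknown statistics, the method of \cite{ry} gives a key whose length is governed by the redundancy of a universal code \cite{ry2,ry3}.

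This approach relies on one encoder seeing all the dependent data. Often there is no such encoder: several sensors report on one event, several users send versions of one file, or a stateless device encrypts the packets of one text. Each message can be made uniform, but the correlation between them remains, and the adversary can use it to recognize the key. Two questions arise. How much key do correlated messages need? And is compression merely one way to shorten the key, or is it the only way?

In this article we answer both questions for small leakage $\epsilon$. We assume that the joint distribution is known, that the senders do not communicate, and that one receiver decrypts all the messages with error probability at most $\epsilon$. The main result, Theorem~\ref{conv}, extracts the codeword lengths of a good distributed code from an \emph{arbitrary} secure cipher. Together with a matching cipher (Theorem~\ref{dir}), it describes the key requirements of every source under every sharing of key bits. In particular, let $m$ messages of total length $N$ be encrypted with a common key, and let $\epsilon\le 1/(2mN)$. Then the least key length $k_\epsilon$ satisfies
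\begin{equation}\label{intro}
R_{mN\epsilon}-O(m\log(1/\epsilon))\le k_\epsilon\le R_{\epsilon/3}+O(m\log(1/\epsilon)),
\end{equation}
where $R_\eta$ is the pointwise redundancy of the best distributed code with failure probability $\eta$. For memoryless sources we deduce a square-root law, whose constant is exact for negligible, subexponential leakage (Theorem~\ref{iid}). We then show that for leakage well above $N^{-1/2}$ a cipher can do polynomially better than every code (Theorem~\ref{quarter}).

Distributed compression goes back to Slepian and Wolf \cite{sw}; general sources were treated in \cite{mk}. He et al.\ \cite{he} showed that variable-rate coding with side information at the decoder has redundancy of order $\sqrt{n\log(1/\epsilon)}$. Distributed encryption has been studied under mutual-information criteria, which require keys of positive rate; see \cite{os}. Our first cipher combines known tools: the padding of \cite{ry}, random binning \cite{sw} and the distributed leftover hash lemma \cite{wu,yag}. The principal contributions are the lower bounds for arbitrary ciphers and the cipher of Theorem~\ref{quarter}. One step of the lower bound is a hypothesis-testing argument of the kind used in \cite{ppv}. We were also guided by an analogy with entanglement dilution, whose square-root communication cost \cite{hw,hl} can be avoided by embezzlement \cite{vdh}.

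\section{Definitions and preliminaries}

There are $m$ senders, a receiver Bob and an adversary Eve. Sender $i$ has a binary word $M_i$ of a fixed length. The tuple $M=(M_1,\dots,M_m)$ has a distribution $p$ which everybody knows. The key $K$ is uniform on $\{0,1\}^k$ and independent of $M$. Bob knows all of it, sender $i$ knows the bits with indices in a set $I_i$, and Eve knows none. Throughout, $S$ is a non-empty subset of $[m]=\{1,\dots,m\}$, $\bar S$ is its complement, and
$$\kappa(S)=\Big|\bigcup_{i\in S}I_i\Big| .$$
For a common key $\kappa(S)=k$, whereas for independent keys $\kappa$ is additive.

Sender $i$ computes a ciphertext $C_i$ from $M_i$, her key bits and private randomness. The ciphertext alphabets are finite, but their sizes are not restricted. Bob and Eve both see $C=(C_1,\dots,C_m)$. We apply the security definition of \cite{ds,ry} to the whole tuple.

\begin{definition}\label{sec}
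A cipher is $\epsilon$-secure if Bob recovers $M$ from $(C,K)$ with probability at least $1-\epsilon$, and for every adversary $A$ there is a random variable $\hat A$, independent of $M$, such that
\begin{equation}\label{leak}
|\Pr\{A(C)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon
\end{equation}
for all functions $f$. The least length of a common key for which such a cipher exists is denoted by $k_\epsilon(p)$.
\end{definition}

By using a one-time pad we see that $k_\epsilon(p)$ is at most the total length of the messages. Logarithms are binary, except for $\ln$. For $p(x)>0$ we put
$$h(x_S)=-\log\Pr\{M_S=x_S\},\qquad h(x_S|x_{\bar S})=h(x)-h(x_{\bar S}),$$
with $h(x_\emptyset)=0$. Statistical distance is denoted by $SD$.

The following theorem describes the case of one sender.

\begin{theorem}[\cite{ry}]
If $m=1$, then $k_\epsilon(p)\le 2\log(1/\epsilon)+O(1)$ for every $p$.
\end{theorem}

In Section~\ref{large} we use the Alon--Roichman theorem. The form given here is obtained by applying the matrix Hoeffding inequality \cite{tr} to the regular representation.

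\begin{theorem}[\cite{ar,lr}]\label{AR}
There is an absolute constant $c$ with the following property. For every finite group $\Gamma$, every $\epsilon\in(0,1)$ and every integer $D\ge c\epsilon^{-2}\log(2|\Gamma|)$, there are $g_1,\dots,g_D\in\Gamma$ such that every unitary representation $\rho$ satisfies
$$\Big\|\frac1D\sum_{j=1}^D\rho(g_j)-\frac1{|\Gamma|}\sum_{g\in\Gamma}\rho(g)\Big\|\le\epsilon .$$
\end{theorem}

We also need two simple facts.

\begin{claim}\label{cov}
Let a cipher be $\epsilon$-secure, and let $\psi(C)$ take values in an interval of length $L$. Then
$$\E\,\big|\E[\psi(C)|M]-\E\psi(C)\big|\le2\epsilon L .$$
\end{claim}
{\it Proof.} Let $B$ be a set of messages and $B'$ a set of ciphertexts, and let $A$ be the indicator of $B'$. Taking $f\equiv0$ and $f\equiv1$ in (\ref{leak}), we see that $\Pr\{\hat A=z\}$ is within $\epsilon$ of $\Pr\{A(C)=z\}$ for $z=0,1$. Taking for $f$ the indicator of $B$, we then obtain
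$$2\,|\mathrm{Cov}(1_B(M),1_{B'}(C))|\le2\epsilon .$$
Integration over the level sets of $\psi$ gives $|\mathrm{Cov}(1_B(M),\psi(C))|\le\epsilon L$. The quantity in the claim equals twice this covariance when $B=\{x:\E[\psi(C)|M=x]>\E\psi(C)\}$. \done

\begin{claim}\label{union}
For $\gamma\in(0,1]$ we have $\sum_S(\gamma/2m)^{|S|}\le\gamma$. Hence, if $\Phi_S\ge0$ are random variables with $\E\Phi_S\le1$, then with probability at least $1-\gamma$ we have $\Phi_S\le(2m/\gamma)^{|S|}$ for all $S$.
\end{claim}
Indeed, the sum equals $(1+\gamma/2m)^m-1\le e^{\gamma/2}-1\le\gamma$, and the second statement follows from Markov's inequality.

\section{The suggested method}

A single sender can pad the message $x$ according to its ideal codeword length $h(x)$. Separate senders cannot do this, because none of them knows $h(x)$. They must approximate it by a sum of terms, each of which is known to one sender. We show that the key has to pay for the error of this approximation, and for almost nothing else.

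\subsection{Length functions}

Let $\ell=(\ell_1,\dots,\ell_m)$, where $\ell_i$ is a real function of the $i$-th message, and put $\ell_S(x)=\sum_{i\in S}\ell_i(x_i)$.

\begin{definition}
For $t\ge0$, the set $T(\ell,t)$ consists of all $x$ with $p(x)>0$ such that, for every $S$,
\begin{equation}\label{main}
h(x_S|x_{\bar S})-t|S|\ \le\ \ell_S(x)\ \le\ h(x_S)+\kappa(S)+t|S| .
\end{equation}
\end{definition}

The left inequalities are the Slepian--Wolf conditions at the point $x$. The right ones say that the redundancy of each group of senders is covered by the key of that group.

\subsection{The cipher}

Fix $\ell$, $t$ and $\delta\in(0,1)$, and write $T=T(\ell,t)$. Choose an integer $l\ge0$ which is not less than any value of any $\ell_i$, and put
$$s=\lceil t+\log(2m/\delta)\rceil,\qquad b=l+s,\qquad d=s+\lceil t+1+\log(2m/\delta^2)\rceil .$$
Every sender shares $d$ additional independent key bits with Bob. Sender $i$ acts as follows.

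i) She draws a uniform word $r_i$ of length $l-\lceil\ell_i(M_i)\rceil$.

ii) She forms a binary vector $Y_i$ from $M_i$, all her key bits and $r_i$, and extends it by zeros to a fixed length. (The vector determines $r_i$, since $M_i$ determines its length.)

iii) She draws a uniform binary matrix $F_i$ with $b$ rows and sends $C_i=(F_i,F_iY_i)$, where the product is taken modulo 2.

Bob searches for a tuple $y=(y_1,\dots,y_m)$ which agrees with the keys and the ciphertexts and whose message part lies in $T$.

\begin{theorem}\label{dir}
If $\Pr\{M\in T(\ell,t)\}\ge1-\eta$, then this cipher is $(\eta+\delta)$-secure. It uses $d\le2t+3\log(2m/\delta)+2$ additional key bits per sender. One can take $\hat A=A(F,U)$, where $F=(F_1,\dots,F_m)$ and $U\in\{0,1\}^{mb}$ are uniform and independent.
\end{theorem}
{\it Proof.} The bound on $d$ follows from its definition.

Let the true tuple $y$ have message part $x\in T$. By the left inequality in (\ref{main}), the number of Bob's candidates which differ from $y$ exactly in the positions of $S$ is at most
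$$\sum_{x'\in T:\ x'_{\bar S}=x_{\bar S}}2^{l|S|-\ell_S(x')}\le2^{(l+t)|S|}\sum_{x'_S}p(x'_S|x_{\bar S})=2^{(l+t)|S|}.$$
Each of them agrees with the ciphertexts with probability $2^{-b|S|}$. By Claim~\ref{union}, Bob errs with probability at most $\eta+\delta$.

For the same $y$, the right inequality in (\ref{main}) gives
\begin{equation}\label{mass}
\Pr\{Y_S=y_S\}\le2^{-h(x_S)}\,2^{\ell_S(x)+|S|-l|S|}\,2^{-\kappa(S)-d|S|}\le2^{-b|S|}(\delta^2/2m)^{|S|}.
\end{equation}
Fix $A$ and $f$. For each value $z$ let $\pi_z(y)=\Pr\{Y=y,\,M\in T,\,f(M)=z\}$, let $\pi_z=\sum_y\pi_z(y)$, and let
$$\phi_z=2^{mb}\sum_y\pi_z(y)\,1\{F_iy_i=U_i\text{ for all }i\}.$$
Then $\E\phi_z=\pi_z$ and
$$\E\phi_z^2=\sum_{y,y'}\pi_z(y)\pi_z(y')\,2^{b\,|\{i:\,y_i=y'_i\}|}.$$
The pairs that agree in no position contribute at most $\pi_z^2$. By (\ref{mass}), the pairs that agree exactly on $S$ contribute at most $\pi_z(\delta^2/2m)^{|S|}$. Therefore $\mathrm{Var}\,\phi_z\le\delta^2\pi_z$.

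Put $\alpha_z=\Pr\{\hat A=z\}$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
&|\Pr\{A(C)=f(M),\,M\in T\}-\Pr\{\hat A=f(M),\,M\in T\}|\\
&\qquad=\Big|\sum_z\E\big[(\phi_z-\pi_z)\,1\{A(F,U)=z\}\big]\Big|\le\delta\sum_z\sqrt{\pi_z\alpha_z}\le\delta .
\end{align*}
The event $M\notin T$ changes the difference by at most $\eta$. \done

\subsection{Optimality of the cipher}

We now prove the main result. Nothing is assumed about the structure of the cipher.

\begin{theorem}\label{conv}
Let the total length of the messages and the key length both be at most $N$, where $N\ge1$. Suppose that an $\epsilon$-secure cipher exists for the distribution $p$ and the sets $I_1,\dots,I_m$. Then there are functions $\ell_i$ with $|\ell_i|\le2N+1$ such that, for every $\eta\in(0,1/2]$,
$$\Pr\{M\in T(\ell,t)\}\ge1-\eta,\qquad\text{where}\quad t=2\log\frac{10m}{\eta}+\frac{35\,mN\epsilon}{\eta}.$$
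\end{theorem}

{\it Comment 1.} For $\epsilon\le1/(2mN)$ we can take $\eta=mN\epsilon$, and then $t=O(\log(1/\epsilon))$. By Theorem~\ref{dir}, every $\epsilon$-secure cipher can therefore be replaced by a $2mN\epsilon$-secure cipher of the form i)--iii), with $O(\log(1/\epsilon))$ more key bits per sender.

{\it Proof.} We measure the information that $C_i$ adds to $C_{<i}=(C_1,\dots,C_{i-1})$. It splits into a term known to sender $i$ and a term that depends on the ciphertexts alone. Security forces the conditional mean of the second term to be almost independent of the messages.

{\it Step 1: the length functions.} Let $W_i(c_i|x_i,K)$ be the conditional distribution of $C_i$. Given $(M,K)$, the ciphertexts are independent. Let $\mu_i$ be the average of $W_i(\cdot|x_i,K)$ over uniform $x_i$ and uniform $K$, and discard the ciphertexts with $\mu_i(c_i)=0$. Clearly, $W_i\le2^{2N}\mu_i$.

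Let $Q$ be the distribution of $C$, and let $Q_i(c_i|c_{<i})$ be its conditional distributions. (If the condition has probability zero, put $Q_i=\mu_i$.) Each $Q_i(\cdot|c_{<i})$ is a mixture of the distributions $W_i(\cdot|x_i,K)$, so $Q_i\le2^{2N}\mu_i$. Put
$$\tilde Q_i=\frac{Q_i+\mu_i}{2},\qquad\psi_i(c)=\log\frac{\tilde Q_i(c_i|c_{<i})}{\mu_i(c_i)}\in[-1,2N].$$
Since $K$ is independent of $M$, the quantity
$$u_i(x_i)=\E\Big[\log\frac{W_i(C_i|x_i,K)}{\mu_i(C_i)}\,\Big|\,M=x\Big]$$
depends on $x_i$ only. It is an average of Kullback--Leibler divergences and lies in $[0,2N]$. Define
$$\ell_i(x_i)=u_i(x_i)-\E\psi_i(C),$$
so that $|\ell_i|\le2N+1$. Further, define
$$D_S(x)=\E\Big[\sum_{i\in S}\log\frac{W_i(C_i|x_i,K)}{\tilde Q_i(C_i|C_{<i})}\,\Big|\,M=x\Big],\qquad
G(x)=\sum_{i=1}^m\big|\E[\psi_i(C)|M=x]-\E\psi_i(C)\big| .$$
From these definitions and Claim~\ref{cov} we obtain
\begin{equation}\label{close}
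|D_S(x)-\ell_S(x)|\le G(x),\qquad\E G(M)\le2m\epsilon(2N+1)\le6mN\epsilon .
\end{equation}
It remains to estimate $D_S$. Put $\gamma=\eta/5$ and $\tau=\log(2m/\gamma)$.

{\it Step 2: the lower estimate.} The number $D_S(x)$ is the divergence between the distribution of $(K,C)$ given $M=x$ and the probability distribution
$$2^{-k}\prod_{i\in S}\tilde Q_i(c_i|c_{<i})\prod_{i\notin S}W_i(c_i|x_i,K).$$
Let $\beta_S(x)$ be the probability that Bob outputs $x$ under the latter distribution, and let $e(x)$ be his true error probability given $M=x$. The data processing inequality gives
$$D_S(x)\ge(1-e(x))\log(1/\beta_S(x))-1 .$$
The auxiliary distribution does not depend on $x_S$, so $\sum_{x_S}\beta_S(x)\le1$ for each $x_{\bar S}$. Consequently,
$$\E\big[\beta_S(M)\,2^{h(M_S|M_{\bar S})}\big]\le1 .$$
By Claim~\ref{union}, outside a set of probability $\gamma$ we have $\log(1/\beta_S(x))\ge h(x_S|x_{\bar S})-\tau|S|$ for all $S$. As $h(x_S|x_{\bar S})\le h(x)$, for these $x$
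\begin{equation}\label{low}
D_S(x)\ge h(x_S|x_{\bar S})-\tau|S|-e(x)h(x)-1 .
\end{equation}

{\it Step 3: the upper estimate.} The senders in $S$ use only $\kappa(S)$ key bits. Keeping one term in the formula of total probability, we get, for every value of $K$,
$$Q(c_S)\ge2^{-h(x_S)-\kappa(S)}\prod_{i\in S}W_i(c_i|x_i,K).$$
Put $\Lambda_S(c)=Q(c_S)/\prod_{i\in S}\tilde Q_i(c_i|c_{<i})$. By Jensen's inequality,
$$D_S(x)\le h(x_S)+\kappa(S)+\log\E[\Lambda_S(C)|M=x].$$
Since $Q_i\le2\tilde Q_i$,
$$\E\Lambda_S(C)\le2^{|S|}\sum_{c_S}Q(c_S)\sum_{c_{\bar S}}\prod_{i\notin S}Q_i(c_i|c_{<i})=2^{|S|}.$$
(The inner sum equals 1, as is seen by summing in decreasing order of $i$.) By Claim~\ref{union}, outside a set of probability $\gamma$ we have, for all $S$,
\begin{equation}\label{up}
D_S(x)\le h(x_S)+\kappa(S)+(\tau+1)|S| .
\end{equation}

{\it Step 4: the error terms.} Each of the inequalities
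$$G(M)\le6mN\epsilon/\gamma,\qquad e(M)\le\epsilon/\gamma,\qquad h(M)\le N+\log(1/\gamma)$$
fails with probability at most $\gamma$. Since $e\le1$, the last two imply $e(M)h(M)\le N\epsilon/\gamma+\log(1/\gamma)$. We have excluded five events, of total probability at most $\eta$. Outside them, (\ref{close}), (\ref{low}) and (\ref{up}) give (\ref{main}) for any
$$t\ge\tau+1+\log(1/\gamma)+7mN\epsilon/\gamma .$$
The value of $t$ in the theorem satisfies this, because $1+\log(1/\gamma)\le\tau$. \done

\subsection{Distributed prefix-free codes}

For a common key the result can be stated in terms of compression alone. A distributed code consists of a decoder and maps $\lambda_1,\dots,\lambda_m$, where $\lambda_i$ sends the $i$-th message to a word in a prefix-free set. The maps need not be injective. The decoder receives all $m$ words.

\begin{definition}
The pointwise redundancy $R_\eta(p)$ is the least integer $r\ge0$ for which some distributed code, with probability at least $1-\eta$, decodes $M$ correctly and satisfies $\sum_i|\lambda_i(M_i)|\le h(M)+r$.
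\end{definition}

Let $B$ be the set of correctly decoded messages. For fixed $x_{\bar S}$, different $x\in B$ have different tuples of codewords in the positions of $S$. Hence Kraft's inequality gives
\begin{equation}\label{kraft}
\E\Big[1_B(M)\,2^{\,h(M_S|M_{\bar S})-\sum_{i\in S}|\lambda_i(M_i)|}\Big]\le1 .
\end{equation}

\begin{theorem}\label{equiv}
Let $p$ be any distribution of $m$ messages of total length $N\ge1$, and let $\epsilon,\eta\in(0,1/2]$. Then
$$R_\eta(p)-O\Big(m\log\frac{mN}{\eta}+\frac{m^2N\epsilon}{\eta}\Big)\ \le\ k_\epsilon(p)\ \le\ R_{\epsilon/3}(p)+O\Big(m\log\frac m\epsilon\Big),$$
with absolute constants. In particular, (\ref{intro}) holds for $\epsilon\le1/(2mN)$.
\end{theorem}
{\it Proof.} For the upper bound, take a code that attains $r=R_{\epsilon/3}(p)$, and put $\ell_i=|\lambda_i|$ and $t=\log(6m/\epsilon)$. By (\ref{kraft}) and Claim~\ref{union}, with probability at least $1-2\epsilon/3$ all the left inequalities in (\ref{main}) hold and $\ell_{[m]}(x)\le h(x)+r$. Subtracting the left inequality for $\bar S$, we obtain $\ell_S(x)\le h(x_S)+r+mt$. So (\ref{main}) holds for a common key of $\lceil r+mt\rceil$ bits. Now apply Theorem~\ref{dir} with $\delta=\epsilon/3$, and include the additional key bits in the common key.

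For the lower bound, apply Theorem~\ref{conv} with $k=k_\epsilon(p)\le N$ and with $\eta/2$ in place of $\eta$. Let $T=T(\ell,t)$. Since $R_\eta(p)\le N$, we may assume that $t\le N$. Put
$$b_i(x_i)=\max\{0,\lceil\ell_i(x_i)+t+\log(4m/\eta)\rceil\}.$$
Let $\lambda_i(x_i)$ consist of the number $b_i(x_i)$, written in a fixed field of $O(\log(mN/\eta))$ bits, followed by a random word of length $b_i(x_i)$. These words are chosen independently for all $i$ and $x_i$. The decoder searches in $T$.

A tuple $x'\in T$ which differs from $x$ exactly on $S$ receives the same codewords with probability at most
$$\prod_{i\in S}2^{-b_i(x'_i)}\le p(x'_S|x_{\bar S})\,(\eta/4m)^{|S|}.$$
By Claim~\ref{union}, the sum over $x'$ is at most $\eta/2$. Hence, for some choice of the words, $M$ lies in $T$ and is decoded correctly with probability at least $1-\eta$. On $T$ we have $\ell_i(x_i)+t\ge0$, so the total length is at most $h(x)+k+2mt+O(m\log(mN/\eta))$. \done

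For two senders, the following claim is a convenient way to bound the redundancy.

\begin{claim}\label{four}
Let $m=2$ and $\eta\le1/20$. Let $x,x',y,y'$ be random words such that the distribution of each of the pairs $(x,y)$, $(x',y')$, $(x,y')$, $(x',y)$ is pointwise at most $2p$. Then, with probability at least $1/3$,
$$|h(x,y)+h(x',y')-h(x,y')-h(x',y)|\le2R_\eta(p)+10 .$$
\end{claim}
{\it Proof.} Take an optimal code. By (\ref{kraft}), the total length minus $h(M)$ lies in $[-5,R_\eta(p)]$, except with probability $\eta+1/32$. Thus it lies there for all four pairs with probability at least $1-8(1/20+1/32)>1/3$. The codeword lengths cancel in the alternating sum. \done

For example, let $M_1$ and $M_2$ be uniform words of length $n\ge2$, which with probability $1/2$ are equal and otherwise are independent. Take $x=y$ and $x'=y'$, with $x,x'$ uniform and independent. When $x\ne x'$, the alternating sum has absolute value at least $2n$. So $R_{1/20}(p)\ge n-5$, and Theorem~\ref{equiv} gives
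$$k_\epsilon(p)\ge(1-O(\epsilon))\,n-O(\log n).$$
Two senders who may or may not hold the same random file thus need a key almost as long as the file.

\section{Memoryless sources}

\subsection{Small leakage}

Fix $m\ge2$ and a random tuple $X=(X_1,\dots,X_m)$ of letters from finite alphabets, with distribution $P$. Let $M$ consist of $n$ independent copies of $X$, so that $p=P^n$. Sender $i$ sees the $i$-th components, and $N=O(n)$ when the letters are written in binary. We call $P$ \emph{indecomposable} if $X_S$ and $X_{\bar S}$ are dependent for every $S\ne[m]$. Define $\sigma\ge0$ by
\begin{equation}\label{sigma}
\sigma^2=\min_{a_1,\dots,a_m}\E\Big(\log\frac1{P(X)}-\sum_{i=1}^ma_i(X_i)\Big)^2,
\end{equation}
where the $a_i$ are real functions. Thus $\sigma=0$ exactly when $P$, restricted to its support, is a product of functions of the individual letters. This holds, for example, if $X_2$ is a function of $X_1$ and $m=2$. On the other hand, $\sigma>0$ for every indecomposable $P$ with full support. In this section the constants may depend on $P$.

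\begin{theorem}\label{iid}
Let $P$ be indecomposable.

1. If $\sigma=0$, then $k_\epsilon(P^n)=O(\log(1/\epsilon))$ for all $n$ and all $\epsilon\le1/2$.

2. Let $\sigma>0$, let $\alpha>1/2$ be fixed, and let $\epsilon=\epsilon_n$ satisfy $\epsilon\le n^{-\alpha}$ and $\log(1/\epsilon)=o(n)$. Then, as $n\to\infty$,
$$1-\frac1{\sqrt{2\alpha}}-o(1)\ \le\ \frac{k_\epsilon(P^n)}{2\sigma\sqrt{2n\ln(1/\epsilon)}}\ \le\ 1+o(1).$$
In particular, the ratio tends to 1 if $\epsilon$ is also negligible, that is, $\epsilon=n^{-\omega(1)}$.
\end{theorem}

{\it Comment 2.} The proof shows that the upper bounds are attained with independent keys. Each sender needs $O(\log(1/\epsilon))$ bits, and the remaining bits can be divided among the senders in any way.

{\it Proof.} Let $a_1,\dots,a_m$ attain the minimum in (\ref{sigma}), and put $\xi=\log(1/P)-\sum_ia_i$ on the support of $P$. By orthogonality,
\begin{equation}\label{orth}
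\E[\xi(X)|X_i]=0\ \text{ for all }i,\qquad\E\big[\xi(X)\log(1/P(X))\big]=\E\,\xi(X)^2=\sigma^2 .
\end{equation}

{\it Upper bounds.} Let $\omega_i$ be the conditional entropy of $X_i$ given its predecessors, averaged over all orderings of $[m]$. Then $\sum_i\omega_i=H(X)$. For each ordering, the sum of these conditional entropies over $S$ lies between $H(X_S|X_{\bar S})$ and $H(X_S)$. The two values are attained when $S$ comes last and first, respectively. By indecomposability,
\begin{equation}\label{strict}
H(X_S|X_{\bar S})<\sum_{i\in S}\omega_i<H(X_S)\qquad\text{for }S\ne[m].
\end{equation}
Since $\E\xi(X)=0$, we can add to the $a_i$ constants with sum zero so that $\E a_i(X_i)=\omega_i$. For $0\le\Delta=o(n)$ put
$$\ell_i(x_i)=\sum_{j=1}^na_i(x_{ij})+\Delta/m,\qquad t=0 .$$
By (\ref{strict}) and Hoeffding's inequality, (\ref{main}) holds for all $S\ne[m]$, except with probability $O(e^{-cn})$ for some $c>0$. For the full set we have $\ell_{[m]}(M)-h(M)=\Delta-\Xi$, where $\Xi$ is the sum of $n$ independent copies of $\xi(X)$. So (\ref{main}) holds for $S=[m]$ if $|\Xi|\le\Delta$ and $\kappa([m])\ge2\Delta$.

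If $\sigma=0$, take $\Delta=0$. When the exceptional probability is at most $\epsilon/2$, apply Theorem~\ref{dir} with $\delta=\epsilon/2$. Otherwise $n=O(\log(1/\epsilon))$, and a one-time pad suffices.

If $\sigma>0$, Bernstein's inequality gives $\Pr\{|\Xi|>\Delta\}\le\epsilon/4$ for some $\Delta=(1+o(1))\sigma\sqrt{2n\ln(1/\epsilon)}$. For large $n$, Theorem~\ref{dir} yields a key of $2\Delta+O(\log(1/\epsilon))=(2+o(1))\Delta$ bits.

{\it Lower bound.} Let $k=k_\epsilon(P^n)$, and take $\ell$ from Theorem~\ref{conv}. Let $v(x)$ be the distance from $\ell_{[m]}(x)-h(x)$ to the interval $[0,k]$. There is a constant $c_1$ such that $v\le c_1n$ on the support of $p$ and
$$\Pr\{v(M)>c_1\log(1/\epsilon)+c_1n\epsilon/\eta\}\le\eta\qquad\text{for all }\eta\in[\epsilon,1/2].$$
Put $w=\max\{0,v-c_1\log(1/\epsilon)\}/(c_1n)$. Then $0\le w\le1$, and $\Pr\{w>s\}\le\epsilon/s$ for $s\in[2\epsilon,1]$. Therefore $\E w\le\epsilon(2+\ln(1/\epsilon))$.

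Fix $\beta$ with $0<\beta<1-1/\sqrt{2\alpha}$, and put
$$\theta=\beta\sqrt{\frac{2\ln(1/\epsilon)}{n\sigma^2}},\qquad P_\pm=P\cdot(1\pm\theta\xi).$$
Since $\theta\to0$, for large $n$ these are probability distributions. By (\ref{orth}), each $X_i$ has the same distribution under $P_+$ and $P_-$. Let $\E_\pm$ denote expectation under $P_\pm^n$, with $h$ still defined by $P^n$. Then $\E_+\ell_{[m]}=\E_-\ell_{[m]}$, whereas $\E_+h-\E_-h=2n\theta\sigma^2$. Hence
\begin{equation}\label{tilt}
2\beta\sigma\sqrt{2n\ln(1/\epsilon)}=2n\theta\sigma^2\le k+\E_+v+\E_-v .
\end{equation}

Let $L_\pm=P_\pm^n/P^n$. By Taylor's formula,
$$\E L_\pm^{1/\beta}=\Big(1+\frac{1-\beta}{2\beta^2}\,\theta^2\sigma^2+O(\theta^3)\Big)^n=\epsilon^{-(1-\beta)+o(1)} .$$
Since $0\le w\le1$, H\"older's inequality gives
$$\E_\pm w\le(\E w)^{1-\beta}\big(\E L_\pm^{1/\beta}\big)^\beta\le\epsilon^{(1-\beta)^2-o(1)} .$$
This is $o(n^{-1/2})$, because $\alpha(1-\beta)^2>1/2$. So $\E_\pm v\le c_1\log(1/\epsilon)+o(\sqrt n)$, which is $o(\sqrt{n\ln(1/\epsilon)})$. Substitute this in (\ref{tilt}) and let $\beta$ tend to $1-1/\sqrt{2\alpha}$. \done

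\subsection{Large leakage}\label{large}

We now show that the threshold $\alpha=1/2$ in Theorem~\ref{iid} cannot be lowered. Fix $q\in(0,1/2)$. Let $M_1$ be uniform on $\{0,1\}^n$, and let $M_2=M_1\oplus Z$, where $Z$ is independent of $M_1$ and has independent bits equal to 1 with probability $q$. For this source $\sigma=\sqrt{q(1-q)}\,\log((1-q)/q)$. We write $\mathrm{wt}$ for the Hamming weight.

The cipher below leaves most of the redundancy of the pair visible. A common isometry of the cube hides everything except the distance between the words. That distance is blurred by noise of a secret level, and only the noise is compressed.

Let $\Gamma$ be the group generated by the translations and coordinate permutations of $\{0,1\}^n$, so that $|\Gamma|=2^nn!$. Take $g_1,\dots,g_D$ from Theorem~\ref{AR}, where $D$ is a power of two and $\log D=O(\log(n/\epsilon))$. Put
$$\zeta=\epsilon/n,\qquad J=\lceil\sqrt n/\epsilon^2\rceil,\qquad s_0=J\zeta .$$
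Thus $1/(\epsilon\sqrt n)\le s_0\le2/(\epsilon\sqrt n)$. The key has three independent parts.

i) Sender 1 draws $j$ uniformly from $\{1,\dots,J\}$. She draws a word $V$ whose bits are independent and equal to 1 with probability $\theta_j=(1-e^{-2j\zeta})/2$, and puts $M_1'=M_1\oplus V$. Equivalently, every bit of $M_1$ flips at rate 1 for time $j\zeta$.

ii) The first part of the key selects $g$ among $g_1,\dots,g_D$. The senders transmit $gM_1'$ and $gM_2$.

iii) Sender 1 transmits $j$, using the second part as a one-time pad.

iv) With the third part, she encrypts $V$ by the cipher of Theorem~\ref{dir} for $m=1$. Its parameters are given in the proof.

\begin{theorem}\label{quarter}
For this source, for large $n$ and $n^{-1/2}\le\epsilon\le1/20$,
$$k_\epsilon(p)=O\Big(n^{1/4}\sqrt{\epsilon^{-1}\log(1/\epsilon)}\Big),\qquad\text{whereas}\qquad R_\epsilon(p)=\Omega(\sqrt n).$$
\end{theorem}

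{\it Comment 3.} Let $\epsilon=n^{-\alpha}$. For $\alpha>1/2$ the optimal key length has order $\sqrt{n\log n}$. For $0<\alpha<1/2$ it is at most $n^{1/4+\alpha/2+o(1)}$, which is polynomially smaller than the redundancy of any distributed code.

{\it Proof.} To bound the redundancy, let $Z^*$ be an independent copy of $Z$. Apply Claim~\ref{four} to
$$x=M_1,\qquad y=M_1\oplus Z,\qquad x'=M_1\oplus Z\oplus Z^*,\qquad y'=M_1\oplus Z^* .$$
All four pairs have distribution $p$, and the alternating sum equals $2(\mathrm{wt}\,Z-\mathrm{wt}\,Z^*)\log((1-q)/q)$. The central limit theorem gives $R_\epsilon(p)=\Omega(\sqrt n)$.

For the key length, it suffices to show that the cipher is $O(\epsilon)$-secure when $1/n\le\epsilon\le1/20$, and then to divide $\epsilon$ by a constant.

{\it Step 1: the encryption of $V$.} Put $Z'=M_1'\oplus M_2=Z\oplus V$. Let $P_0$ be the distribution of a bit of $Z$, and let $P_j$ be that of a bit of $Z'$ given $j$. The word $M_2$ is uniform and independent of $(j,Z,V)$. By Bayes' formula,
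$$h(V|j,M_1',M_2)=h(V|j)-\sum_{a=1}^n\iota_a,\qquad\iota_a=\log\frac{P_0(Z_a)}{P_j(Z'_a)},$$
where $h(\cdot|\cdot)$ is minus the logarithm of the conditional probability.

Given $j$, the variables $\iota_a$ are independent, identically distributed and bounded by $\log(1/q)$ in absolute value. If $V_a=0$, then $\iota_a=O(\theta_j)$. Hence $\E[\iota_a^2|j]=O(\theta_j)=O(s_0)$. Let $\bar\iota_j=\E[\iota_a|j]$. By Bernstein's inequality, there is
$$\Delta=O\big(\sqrt{ns_0\log(1/\epsilon)}+\log(1/\epsilon)\big)$$
such that, for each $j$, $|\sum_a\iota_a-n\bar\iota_j|\le\Delta$ with probability at least $1-\epsilon$.

In step iv) use the function $\ell(V)=h(V|j)-n\bar\iota_j+\Delta$, which sender 1 can compute. Take $\kappa=\lceil2\Delta\rceil$, $t=0$ and $\delta=\epsilon$, and use the same $l$ and the same matrix size for all $j$. With probability at least $1-\epsilon$,
$$0\le\ell(V)-h(V|j,M_1',M_2)\le2\Delta .$$
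This is (\ref{main}) for the conditional distribution of $V$. The whole key has $2\Delta+O(\log(n/\epsilon))$ bits, which is of the required order.

Condition on $j$, $M_1'$, $M_2$ and the first two parts of the key. Then $f(M_1,M_2)$ is a function of $V$, and Theorem~\ref{dir} applies. After averaging, it has two consequences. First, Bob, who obtains $j,M_1',M_2$ from ii) and iii), recovers $V$, and hence $M_1$, with error probability at most $2\epsilon$. Second, replacing the ciphertext of iv) by an independent uniform one changes Eve's probability of success by at most $2\epsilon$. After this replacement, the ciphertext of iii) is also independent uniform noise. It remains to consider a randomized adversary $A'$, not depending on $f$, who sees only $(gM_1',gM_2)$.

{\it Step 2: the isometry.} The distribution of $(M_1',M_2)$ is invariant under $\Gamma$, so $\Gamma$ acts unitarily on the corresponding space $L^2$. Put
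$$\alpha_z(x,y)=\Pr\{A'(x,y)=z\},\qquad\phi_z(x,y)=\Pr\{f(M)=z\,|\,M_1'=x,\,M_2=y\}.$$
The probability of success is $\sum_z\E_g\langle\alpha_z\circ g,\phi_z\rangle$. Both $\sum_z\|\alpha_z\|^2$ and $\sum_z\|\phi_z\|^2$ are at most 1. By Theorem~\ref{AR}, making $g$ uniform on $\Gamma$ changes this probability by at most $\epsilon\sum_z\|\alpha_z\|\,\|\phi_z\|\le\epsilon$. The group is transitive on pairs at a given distance. So the guess is now a randomized function of $\mathrm{wt}\,Z'$ alone.

{\it Step 3: the distance.} We use a shift coupling \cite{at}. The distribution of $\mathrm{wt}\,Z'$ given $M$ depends only on $w=\mathrm{wt}\,Z$; denote it by $\nu_w$. It is the distribution at the random time $j\zeta$ of a process which starts at $w$ and, from the state $u$, moves up by one at rate $n-u$ and down by one at rate $u$. Let $\tilde\nu_w$ be the distribution at a time uniform on $[0,s_0]$. Rounding this time up to a multiple of $\zeta$ changes the state with probability at most $n\zeta$. So $SD(\nu_w,\tilde\nu_w)\le\epsilon$.

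Put $w^*=(q+1/2)n/2$. For $u\le w^*$, the drift $n-2u$ is at least $(1/2-q)n$. Hence, for $w<w'\le w^*$, the time $\tau$ needed to reach $w'$ from $w$ satisfies
$$\E\tau\le\frac{w'-w}{(1/2-q)n}.$$
After time $\tau$ the process is a copy of the one started at $w'$. The times spent in any set of states during $[0,s_0]$ and during $[\tau,\tau+s_0]$ differ by at most $\tau$. Therefore
$$SD(\tilde\nu_w,\tilde\nu_{w'})\le\frac{\E\tau}{s_0}\le\frac{\epsilon\,(w'-w)}{(1/2-q)\sqrt n}.$$

Now let $w$ and $w'$ be independent copies of $\mathrm{wt}\,Z$. Then $\E|w-w'|\le\sqrt n$, and $\Pr\{w>w^*\}=O(1/n)$ by Chebyshev's inequality. Consequently, $\E\,SD(\nu_w,\nu_{w'})=O(\epsilon)$. Let $\hat A$ be the guess made from an independent copy of $\mathrm{wt}\,Z'$. It does not depend on $f$, and it satisfies (\ref{leak}) with leakage $O(\epsilon)$. \done

\section{Conclusion}
For separately encrypted messages and small leakage, compression with randomization is optimal among all ciphers, with the precision given in Comment~1. A key independent of the message length is always available for one message with a known distribution. For an indecomposable memoryless source, a bound $O(\log(1/\epsilon))$ valid for all $n$ and $\epsilon$ holds if and only if $\sigma=0$.

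Several questions remain. For fixed leakage we have no lower bound that matches the $O(n^{1/4})$ of Theorem~\ref{quarter}, and for polynomially small leakage the two constants in Theorem~\ref{iid} differ. Our ciphers are decrypted by exhaustive search, so efficient versions would require structured Slepian--Wolf codes. Finally, if each ciphertext must be decrypted on its own, or with no error, our lower bounds remain valid, but the ciphers described here do not apply.

\end{document}
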